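\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times, amsthm, amsmath, amssymb, cite, enumerate}

\newcommand{\x}{\mathbf{x}}
\newcommand{\wt}{\mathbf{w}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}_n}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{A counting proof of the\\ selectron's spike error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Balduzzi and Besserve's
error bound for two-layer networks of selectrons. The proof consists of
(i) an identity showing that co-spike counts determine all of a network's
spikes and (ii) one exponential moment estimate. The original statement does
not say which weights may depend on the sample. We obtain it, with its
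constants, for all parameters when the network is fixed, and uniformly over
both layers when $\omega B\geq\sqrt N/4$. Here $N$ bounds the number of
synapses per neuron, $\omega$ their total weight, and $B$ the hinge loss.
Some such condition is necessary: we show that the uniform statement is false
when $\omega B$ is below a constant times $\sqrt{N/\log N}$. Finally, we
restore it for all parameters by adding one empirical term.
\end{abstract}

\section{Introduction}

A neuron that learns from finitely many rewards and punishments may behave
well on the inputs it has seen and badly on the rest. Bounding the discrepancy
is harder when the neurons that supply its inputs are learning from the same
experience.

Balduzzi and Besserve \cite{bb} studied this problem for the \emph{selectron},
a threshold unit they derived from spike-timing dependent plasticity. Their
main learning-theoretic result, the spike error bound \cite[Theorem~3]{bb},
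controls the probability of a punished spike by an empirical hinge loss, a
capacity term and a confidence term. Their argument adapts the Rademacher
analysis of boosting \cite{bbl}. It draws on bounded differences,
symmetrization, contraction, a change of distribution, the complexity of convex
hulls, Sauer's lemma and the VC-dimension of halfspaces.

\paragraph{Overview.}
Of these tools we keep only symmetrization. Since spikes are binary, the number
of times the two ends of a synapse fire together on $n$ inputs is an integer
between $0$ and $n$. These integers determine every spike in the network. So
$W$ adjustable weights produce at most $(n+1)^W$ spike trains, and a direct
moment calculation finishes the proof.

Section \S\ref{s:model} fixes the model and recalls the inequality, and
\S\ref{s:bound} states our main result. The inequality can be read as a claim
about a given network, or as a claim about all choices of weights at once. We
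prove the first in full. The second, which is what the argument in \cite{bb}
aims at, cannot be proved in full, because \S\ref{s:limits} gives a
counterexample. We prove it in a parameter range that is the largest possible
up to a factor $O(\sqrt{\log N})$ in $\omega B$, and \S\ref{s:near} gives a
corrected inequality for all parameters. Proofs are in the appendices. The main
proof is \S A.1, which invokes no result from learning theory.

\paragraph{Related work.}
We know of no other proof or correction of the spike error bound; later work on
the selectron gives a regret bound instead \cite{kickback}. The closest
argument to ours is that of Baum and Haussler \cite{bh}, who count the outputs
of a threshold network using Sauer's lemma and the VC-dimension of each unit,
and then apply Vapnik--Chervonenkis theory \cite{vc}. That route gives a bound
of the same order as Theorem~\ref{t:main}, and also allows real inputs. Our
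simplification is to replace its combinatorial part, for binary inputs, by a
single identity.

The identity is a variant of Chow's proof that a threshold function is
determined by its mean and its correlations with the inputs \cite{chow}, see
\cite[\S3.1]{ddfs}. Counting threshold functions on the whole cube in this way
is standard \cite[Chapter~5]{odonnell}; we apply the idea to a sample and to a
network. The ghost sample comes from \cite{vc}. Symmetrizing inside a convex
function \cite{lt,panchenko} and bounding a maximum of exponentials by their
sum \cite{massart} are also standard.

Our counterexample uses the familiar device of inputs missing from the sample
\cite{behw}. The correction in \S\ref{s:near} is an instance of the margin
method \cite{sfbl,kp}. Sharper margin bounds are now available \cite{hl,ls}.
They charge for correct outputs close to the threshold, including silences,
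which the hinge loss of \cite{bb} ignores.

\section{The selectron}
\label{s:model}

Fix $\omega>0$, a threshold $0\leq\vartheta\leq\omega$ (as assumed in
\cite[\S A.4]{bb}), and $\kappa\geq1$. Put $B=\kappa+\omega-\vartheta\geq1$.
A selectron has at most $N$ synapses, with weights $\wt_j\in[0,1]$ satisfying
$\|\wt\|_1\leq\omega$. On a binary input vector $\x$ its output is
\[
  y=\ind\{\wt^\intercal\x>\vartheta\}.
\]
Given feedback $\nu\in\{-1,0,1\}$, the learning rule of \cite{bb} with rate
$\alpha>0$ is
\begin{equation}
  \label{e:rule}
  \wt_j\leftarrow\wt_j+\alpha\,\nu\,\x_j\,y.
\end{equation}
Our upper bounds hold however the weights are learned.

A two-layer network has fixed wiring. An output selectron reads upstream
selectrons, which read coordinates of an external binary input. An example $z$
is an external input together with its feedback. The sample $z_1,\dots,z_n$ is
drawn i.i.d.\ from an arbitrary distribution, and $\hE$ denotes the sample
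average. Logarithms are natural and $0<\delta<1$.

\begin{defn}
A synapse is \textbf{frozen} if its weight is fixed before the sample is drawn,
and \textbf{plastic} otherwise. A \textbf{configuration} $f$ is an admissible
choice of the plastic weights. Writing $\wt,\x,y$ for the weights, input and
output of the output selectron, the \textbf{$0/1$ loss} and \textbf{hinge loss}
of $f$ are
\[
  l_f=y\cdot\ind\{\nu=-1\}
  \qquad\text{and}\qquad
  h^\kappa_f=y\cdot\big(\kappa-\nu(\wt^\intercal\x-\vartheta)\big)_+ .
\]
\end{defn}

A punished spike has hinge loss greater than $\kappa$, so
$l_f\leq h^\kappa_f$. The spike error bound of \cite{bb} asserts that, with
probability at least $1-\delta$,
\begin{equation}
  \label{e:bb}
  \bE\, l_f\leq \hE h^\kappa_f
  +\underbrace{2\omega B\,
     \frac{\sqrt{8(N+1)\log(n+1)}+1}{\sqrt n}}_{\text{capacity}}
  +\underbrace{2B\sqrt{\frac{2\log(2/\delta)}{n}}}_{\text{confidence}}.
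\end{equation}
It is restated in \cite[\S A.4]{bb} with $B$ in place of $2B$ in the last term.
All our results apply to both versions.

\section{An error bound}
\label{s:bound}

One inequality covers the different readings of \eqref{e:bb}, which differ only
in the number of plastic synapses.

\begin{thm}[spike error bound]
\label{t:main}
Suppose the network has $W$ plastic synapses. With probability at least
$1-\delta$, every configuration $f$ satisfies
\begin{equation}
  \label{e:main}
  \bE\, l_f\leq\hE l_f+\sqrt{\frac{2W\log(n+1)+2\log(1/\delta)}{n}}.
\end{equation}
If $W\leq16\,\omega^2B^2(N+1)$, then \eqref{e:main} implies \eqref{e:bb}.
In particular, \eqref{e:bb} holds
\begin{enumerate}[(i)]
  \item for any fixed network, with no further condition;
  \item simultaneously for all weights of the output selectron, the upstream
        layer being frozen, if $\omega B\geq1/4$;
  \item simultaneously for all weights in both layers, if
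        $\omega B\geq\sqrt N/4$.
\end{enumerate}
\end{thm}

\begin{rem}[the range of parameters]
Case (ii) applies whenever the budget $\omega$ allows one synapse of full
strength. Since $\omega B\geq\vartheta$, case (iii) applies whenever
$\vartheta\geq\sqrt N/4$. This includes the scaling $\vartheta=N/4$ used in the
experiments of \cite{bb}.
\end{rem}

\section{A limit on uniform error bounds}
\label{s:limits}

A two-layer network can have about $N^2$ weights, whereas the capacity term in
\eqref{e:bb} counts about $N$. It is natural to hope that the constraint on the
weights accounts for the difference. In fact, arbitrarily small changes to the
weights suffice to memorize a sample.

\begin{thm}[failure of the unrestricted bound]
\label{t:counter}
Fix $\vartheta\geq0$, $\kappa\geq1$ and $\delta$. For all sufficiently large
$N$ and every $\omega>\vartheta$ with
\[
  \omega B\leq\frac1{24}\sqrt{\frac{N}{\log N}},
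\]
there are a network, a distribution, a sample size, initial weights and a
learning rate such that one pass of rule \eqref{e:rule} on the plastic synapses
yields, with probability one, a configuration violating \eqref{e:bb}.
\end{thm}

In particular, the uniform statement fails for every fixed choice of
$\vartheta<\omega$, $\kappa$ and $\delta$ once $N$ is large.

\begin{rem}[currents and spikes]
The argument for \cite[Lemma~9]{bb} bounds the Rademacher complexity of the
currents $\wt^\intercal\x-\vartheta$, which scales with $\omega$. The
conclusion is stated for spikes, which are unchanged when $\wt$ and $\vartheta$
are scaled down together. The hinge loss does not allow passage from one to the
other, since its factor $y$ makes it jump at the threshold.
\end{rem}

\section{An error bound with near misses}
\label{s:near}

The network in Theorem~\ref{t:counter} escapes the hinge loss by sitting exactly
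at threshold on punished inputs. Charging for such inputs repairs the bound.

\begin{defn}
An example is a \textbf{near miss} for $f$ if $\nu=-1$ and the output selectron
has $-\frac1{2B}<\wt^\intercal\x-\vartheta\leq0$. Let $q_f$ be the indicator of
a near miss.
\end{defn}

\begin{thm}[error bound for all parameters]
\label{t:near}
With probability at least $1-\delta$, simultaneously for all weights in both
layers,
\[
  \bE\, l_f\leq\hE l_f+\underbrace{\hE q_f}_{\text{near misses}}
  +4\omega B\sqrt{\frac{N\log(n+1)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Hence \eqref{e:bb} holds uniformly, for all parameters, once $\hE q_f$ is added
to its right side.
\end{thm}

Thus \eqref{e:bb} holds unchanged for those learned configurations that have no
near misses on the sample. The proof follows \cite{kp}, and we make no claim to
have simplified that method. Theorem~\ref{t:main} does not depend on it.

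\section{Discussion}

The co-spike counts that drive Hebbian learning also bound the number of ways a
network can respond to a sample. This gives the spike error bound without any
use of margins. Margins do matter when both layers learn under a small weight
budget, and the loss must then register narrowly avoided spikes. We have not
determined where, between the orders $\sqrt{N/\log N}$ and $\sqrt N$, a lower
bound on $\omega B$ starts to guarantee the uniform version of \eqref{e:bb}.

{\small
\begin{thebibliography}{99}
\bibitem{bb} Balduzzi D, Besserve M: \textbf{Towards a learning-theoretic
analysis of spike-timing dependent plasticity}. In \emph{NIPS} 2012.
arXiv:1209.5549.

\bibitem{bbl} Boucheron S, Bousquet O, Lugosi G: \textbf{Theory of
classification: a survey of some recent advances}. \emph{ESAIM: PS} 2005,
9:323--375.

\bibitem{kickback} Balduzzi D, Vanchinathan H, Buhmann J: \textbf{Kickback cuts
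Backprop's red-tape: biologically plausible credit assignment in neural
networks}. In \emph{AAAI} 2015. arXiv:1411.6191.

\bibitem{bh} Baum EB, Haussler D: \textbf{What size net gives valid
generalization?} \emph{Neural Computation} 1989, 1:151--160.

\bibitem{vc} Vapnik VN, Chervonenkis AY: \textbf{On the uniform convergence of
relative frequencies of events to their probabilities}. \emph{Theory Probab.\
Appl.} 1971, 16:264--280.

\bibitem{chow} Chow CK: \textbf{On the characterization of threshold
functions}. In \emph{Symposium on Switching Circuit Theory and Logical Design}
1961, 34--38.

\bibitem{ddfs} De A, Diakonikolas I, Feldman V, Servedio RA: \textbf{Nearly
optimal solutions for the Chow Parameters Problem and low-weight approximation
of halfspaces}. 2012. arXiv:1206.0985.

\bibitem{odonnell} O'Donnell R: \emph{Analysis of Boolean Functions}. Cambridge
University Press 2014.

\bibitem{lt} Ledoux M, Talagrand M: \emph{Probability in Banach Spaces}.
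Springer 1991.

\bibitem{panchenko} Panchenko D: \textbf{Symmetrization approach to
concentration inequalities for empirical processes}. \emph{Ann.\ Probab.} 2003,
31:2068--2081.

\bibitem{massart} Massart P: \textbf{Some applications of concentration
inequalities to statistics}. \emph{Ann.\ Fac.\ Sci.\ Toulouse Math.} 2000,
9:245--303.

\bibitem{behw} Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK:
\textbf{Learnability and the Vapnik--Chervonenkis dimension}. \emph{J.\ ACM}
1989, 36:929--965.

\bibitem{sfbl} Schapire RE, Freund Y, Bartlett P, Lee WS: \textbf{Boosting the
margin: a new explanation for the effectiveness of voting methods}.
\emph{Ann.\ Statist.} 1998, 26:1651--1686.

\bibitem{kp} Koltchinskii V, Panchenko D: \textbf{Empirical margin
distributions and bounding the generalization error of combined classifiers}.
\emph{Ann.\ Statist.} 2002, 30:1--50.

\bibitem{hl} H{\o}gsgaard MM, Larsen KG: \textbf{Improved margin generalization
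bounds for voting classifiers}. 2025. arXiv:2502.16462.

\bibitem{ls} Larsen KG, Schalburg N: \textbf{Tight margin-based generalization
bounds for voting classifiers over finite hypothesis sets}. 2025.
arXiv:2511.20407.

\bibitem{mcdiarmid} McDiarmid C: \textbf{On the method of bounded differences}.
In \emph{Surveys in Combinatorics} 1989, 148--188.

\bibitem{mz} Meir R, Zhang T: \textbf{Generalization error bounds for Bayesian
mixture algorithms}. \emph{JMLR} 2003, 4:839--860.
\end{thebibliography}
}

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\section*{Appendices}

\section{Proof of Theorem~\ref{t:main}}

We first count spike trains, and then bound the largest deviation among them.

\begin{lem}[co-spike counts determine spikes]
\label{l:count}
On any $n$ fixed inputs, a feedforward network of selectrons with $W$ plastic
synapses produces at most $(n+1)^W$ output spike trains $(y_1,\dots,y_n)$.
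\end{lem}

\begin{proof}
At each plastic synapse, count the inputs on which the synapse receives a spike
and its selectron fires. There are at most $(n+1)^W$ lists of counts. We show
that two configurations with the same list produce the same spikes.

Consider a selectron that receives the same inputs $\x^{(1)},\dots,\x^{(n)}$ in
both configurations. Let its weights be $\wt,\wt'$ and its outputs $y_i,y_i'$.
Then
\[
  \sum_i(y_i-y_i')\,(\wt-\wt')^\intercal\x^{(i)}
  =\sum_j\underbrace{(\wt_j-\wt_j')}_{0\text{ if $j$ is frozen}}\;
   \underbrace{\Big(\sum_iy_i\x^{(i)}_j-\sum_iy_i'\x^{(i)}_j\Big)}
   _{0\text{ if $j$ is plastic}}
  =0.
\]
Every term on the left with $y_i\neq y_i'$ is strictly positive, because the
current that causes a spike exceeds $\vartheta$ and the other does not. So
$y_i=y_i'$ for all $i$. Apply this to the first layer, and then to each
following layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
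Let $s_f=2l_f-1\in\{\pm1\}$ and $D=\max_f(\bE\,l_f-\hE l_f)$. Examples range
over a finite set, so there are only finitely many functions $l_f$. Let
$z_1',\dots,z_n'$ be an independent copy of the sample, and let
$\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $t>0$,
\begin{align*}
  \bE\, e^{ntD}
  &\leq\bE\max_f\exp\Big(\frac t2\sum_i\big(s_f(z_i')-s_f(z_i)\big)\Big)\\
  &=\bE\max_f\exp\Big(\frac t2\sum_i\sigma_i\big(s_f(z_i')-s_f(z_i)\big)\Big)\\
  &\leq\bE\max_f\exp\Big(t\sum_i\sigma_is_f(z_i)\Big)\\
  &\leq(n+1)^W(\cosh t)^n.
\end{align*}
The first line is Jensen's inequality. The second holds because exchanging
$z_i$ and $z_i'$ preserves the joint distribution. The third uses
$e^{(a-b)/2}\leq(e^a+e^{-b})/2$ and the symmetry of the signs. For the fourth,
fix the sample. By Lemma~\ref{l:count} there are at most $(n+1)^W$ distinct
vectors $(s_f(z_i))_i$. Bound the maximum by the sum over these vectors, in
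which each term has mean $(\cosh t)^n$.

Markov's inequality and $\cosh t\leq e^{t^2/2}$ now give
\[
  P(D>t)\leq e^{-nt^2}\,\bE\, e^{ntD}\leq(n+1)^We^{-nt^2/2}.
\]
Setting the right side equal to $\delta$ proves \eqref{e:main}.

If $W\leq16\,\omega^2B^2(N+1)$, the square root in \eqref{e:main} is at most
\[
  2\omega B\sqrt{\frac{8(N+1)\log(n+1)}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
Since $l_f\leq h_f^\kappa$ and $B\geq1$, both versions of \eqref{e:bb} follow.
The three cases have $W=0$, $W\leq N$ and $W\leq N(N+1)$ respectively.
\end{proof}

\section{Proof of Theorem~\ref{t:counter}}

We hold the learning selectrons exactly at threshold with constant inputs, and
give each possible stimulus a synapse of its own.

\begin{proof}
Put
\[
  b=\lfloor\vartheta\rfloor+1,\qquad m=N-b,\qquad n=\lfloor m^2/2\rfloor,
  \qquad\alpha=\frac{\min(1,\omega-\vartheta)}{m(n+1)}.
\]
The external input has $b$ \emph{tonic} coordinates, always equal to $1$, and
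$m^2$ coordinates indexed by pairs $(j,r)\in\{1,\dots,m\}^2$. Exactly one of the
latter, the \emph{stimulus}, equals $1$, and it is chosen uniformly. The
feedback is always $\nu=-1$. The network has the following selectrons.
\begin{itemize}
  \item There are $b$ tonic selectrons. Each reads the tonic coordinates
  through frozen weights $\min(1,\omega/b)$. Its current is
  $\min(b,\omega)>\vartheta$, so it always spikes.
  \item There are $m$ detectors. Detector $j$ reads the tonic coordinates
  through frozen weights $\vartheta/b$, and coordinates $(j,1),\dots,(j,m)$
  through plastic weights that start at $\alpha$.
  \item The output selectron reads the tonic selectrons through frozen weights
  $\vartheta/b$, and the detectors through plastic weights that start at
  $(n+1)\alpha$.
\end{itemize}
Every selectron has at most $N$ weights, which lie in $[0,1]$ and sum to at most
$\omega$. The detectors and the output receive tonic current exactly
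$\vartheta$. Each therefore spikes if and only if one of its plastic synapses
is active and has positive weight.

Run rule \eqref{e:rule}. The first time stimulus $(j,r)$ appears, detector $j$
spikes and the weight of coordinate $(j,r)$ falls to $0$, where it remains. The
weights of unseen stimuli stay at $\alpha$. Each plastic output weight loses at
most $n\alpha$, and so stays positive. The final configuration $f$ is thus
admissible, and spikes on exactly the unseen stimuli. Hence
\[
  \hE h_f^\kappa=0
  \qquad\text{and}\qquad
  \bE\, l_f\geq1-\frac n{m^2}\geq\frac12.
\]
As $N\to\infty$ we have $n\sim N^2/2$, so the capacity term in \eqref{e:bb} is
\[
  \big(8\sqrt2+o(1)\big)\,\omega B\sqrt{\frac{\log N}{N}}
  \leq\frac{\sqrt2}{3}+o(1).
\]
The confidence term is $O(B/N)=o(1)$, since
$B\leq\kappa+\omega\leq\kappa+\omega B=O(\sqrt N)$. Both estimates are uniform
in $\omega$ in the stated range. Since $\sqrt2/3<1/2$, inequality \eqref{e:bb}
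fails for large $N$.
\end{proof}

\begin{rem}[one plastic layer]
Case (ii) of Theorem~\ref{t:main} also needs some condition. Take $\vartheta=0$,
$\kappa=1$, $\omega\leq1$, $\nu=-1$ and $n=\lfloor N/2\rfloor$. Let $N$ frozen
upstream selectrons each copy one of $N$ coordinates, exactly one of which,
chosen uniformly, is active. Give output weight $0$ to those seen active in the
sample and $\omega/N$ to the rest. Again $\hE h_f^\kappa=0$ and
$\bE\,l_f\geq1/2$. As $\omega\to0$, the right side of \eqref{e:bb} tends to
$2\sqrt{2\log(2/\delta)/n}$, which is below $1/2$ for large $N$.
\end{rem}

\section{Proof of Theorem~\ref{t:near}}

Here we use McDiarmid's inequality \cite{mcdiarmid}: if a function $D$ of $n$
independent variables changes by at most $1/n$ when any one of them is changed,
then $P(D>\bE D+t)\leq e^{-2nt^2}$ for all $t>0$.

\begin{proof}
Let $L=2B$ and $\phi(u)=\min\{1,(1+L(u-\vartheta))_+\}$. The function $\phi$ is
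$L$-Lipschitz. The loss $\psi_f=\ind\{\nu=-1\}\,\phi(\wt^\intercal\x)$ takes
values in $[0,1]$ and satisfies $l_f\leq\psi_f\leq l_f+q_f$. McDiarmid's
inequality applies to $D=\sup_f(\bE\,\psi_f-\hE\psi_f)$, so it suffices to show
that
\begin{equation}
  \label{e:mean}
  \bE D\leq2L\omega\sqrt{N\log(n+1)/n}.
\end{equation}

Let $I$ index the examples with $\nu=-1$, and let $u_i(f)$ be the output
selectron's current $\wt^\intercal\x$ on $z_i$. Introducing a second sample and
signs as in \S A.1, and splitting the supremum in two, gives
\[
  \bE D\leq\frac2n\,\bE\sup_f\sum_{i\in I}\sigma_i\phi\big(u_i(f)\big).
\]
Fix the sample. We remove $\phi$ by the usual contraction argument
\cite{lt,mz}. For any bounded function $A$ on configurations and any $f,g$,
\begin{align*}
  A(f)+\phi(u_i(f))+A(g)-\phi(u_i(g))
  &\leq A(f)+A(g)+L\,|u_i(f)-u_i(g)|\\
  &\leq\sup(A+Lu_i)+\sup(A-Lu_i).
\end{align*}
Condition on all signs except $\sigma_i$, let $A$ be the sum of the other terms,
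and take the supremum over $f$ and $g$. This shows that replacing $\phi(u_i)$ by
$Lu_i$ does not decrease the expected supremum. Make the replacement for each
$i\in I$ in turn.

Let $Y\subset\{0,1\}^n$ consist of zero and every spike train that some upstream
selectron can produce on the sample. Lemma~\ref{l:count}, applied to each of
these selectrons alone, gives $|Y|\leq N(n+1)^N+1\leq(n+1)^{2N}$. The vector
$(u_i(f)/\omega)_i$ lies in the convex hull of $Y$. Therefore
\[
  \frac2n\,\bE_\sigma\sup_f\sum_{i\in I}\sigma_i\phi\big(u_i(f)\big)
  \leq\frac{2L\omega}{n}\,\bE_\sigma\max_{y\in Y}\sum_{i\in I}\sigma_iy_i
  =\frac{L\omega}{n}\,\bE_\sigma\max_{y\in Y}\sum_{i\in I}\sigma_i(2y_i-1).
\]
By Jensen's inequality, for any $t>0$ the last expectation is at most
\[
  \frac1t\log\big(|Y|(\cosh t)^n\big)\leq\frac{2N\log(n+1)}{t}+\frac{nt}{2}.
\]
Taking $t=2\sqrt{N\log(n+1)/n}$ and averaging over the sample proves
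\eqref{e:mean}. The final assertion of the theorem follows by comparing terms
with \eqref{e:bb}.
\end{proof}

\end{document}
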